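# The computational price of generative adversarial privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniformly distributed private bit can be hidden perfectly at an average distortion of half the 1-Wasserstein distance between the two classes of data. We determine how close an efficiently trained privatiser can come to this optimum when it must fool the adversaries it is trained against.

For bounded data and any norm, we give an adversarial training algorithm whose approximation factor, up to an additive error, is a geometric parameter of the norm. We prove unconditionally that this parameter also limits every method that uses only samples and black-box queries to the adversary.

For the $\ell_p$ norm on $\mathbb R^d$, $1\le p<\infty$, the algorithm reaches every constant multiple of $(d/\ln d)^{\max(1/p,1/2)}$ in polynomial time. Assuming indistinguishability obfuscation and exponentially hard injective one-way functions, no polynomial-time algorithm reaches a factor of smaller order, even if it is given the code of the data generator and of the adversary.

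# 1. Introduction

## 1.1. Motivation

A data holder wants to publish records, such as images, without revealing a private attribute that correlates with them. In generative adversarial privacy [2], a *privatiser* learns to distort each record slightly, while an *adversary* learns to recover the attribute from the result. The hope is that this finds a nearly optimal filter for high-dimensional data whose distribution nobody can write down.

Mulder [1] proposed a variant based on the 1-Wasserstein distance, with Gaussian noise added to turn a small distance into a small leak. That work ends with two questions about the adversary: can a network express the optimal strategy, and does training find it? The same questions apply to the privatiser, and a perfect adversary does not settle them. A small Wasserstein distance says that a cheap filter exists, but not that we can compute one. We study how much additional distortion efficiency costs.

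## 1.2. Earlier work

Huang et al. [2] compare learned and optimal filters on simple parametric models, and Diaz et al. [3] study what a finite adversary certifies about a given filter. Optimal filters are described by optimal transport [4], but estimating transport distances in general takes a number of samples exponential in the dimension [5]. Beigi et al. [6] ask for transport maps computable in time polynomial in the dimension, and construct them from product distributions to sequentially samplable ones.

The general efficient method we know of is additive noise, which bounds total variation by the Wasserstein distance $W$ [7]. In the Euclidean norm, Gaussian noise reduces the advantage of every adversary to $\varepsilon$ at a distortion of order $\sqrt d\,W/\varepsilon$, provided that $W$ is known.

On the negative side, Garg et al. [8] construct classifiers that can be fooled by small perturbations, but not efficiently. As they point out, their tasks may have other classifiers that cannot be fooled at all, so this gives no lower bound in terms of $W$. Ghazi et al. [9] use obfuscated circuits that accept part of a Hamming ball to separate two notions of differential privacy, under a stronger form of obfuscation than ours.

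### 1.2.1. Borrowed techniques

Goldreich and Goldwasser [10] used the fact that Euclidean balls of radius $\sqrt{d/\ln d}$ at distance one overlap noticeably. Our training procedure is a boosting argument in the style of [11], applied to an entropically smoothed transport dual as in [12]. Our cryptographic proof uses the punctured programs of Sahai and Waters [13], and a recursive decoder inspired by group testing [14].

## 1.3. Our contributions

We consider a uniform private bit and bounded data.

- We give a training algorithm that works with any procedure for training adversaries. It provably stops, and its distortion is at most a multiple of $W$ plus an additive error. The multiple does not depend on the required privacy level, and $W$ need not be known.
- For every norm, we prove a matching unconditional lower bound for methods that treat the adversary as a black box.
- For $\ell_p$ with $1\le p<\infty$, we show that the threshold for polynomial time is $(d/\ln d)^{\max(1/p,1/2)}$, under the cryptographic assumptions in the abstract. The basic hard instances are black-and-white images. Changing slightly more than logarithmically many pixels gives perfect privacy, yet efficient training must change a constant fraction of them.
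- Under the same assumptions, for $p\le2$ and data with polynomially many bits per coordinate, we show that a better privatiser of polynomial size need not even exist.

### 1.3.1. Structure of this paper

Section 2 sets up the problem. Section 3 describes the algorithm and states the results, and Section 4 discusses their scope. The main proofs are in the appendices.

# 2. Privacy networks

## 2.1. Notation

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and let $B(r)$ be its closed ball of radius $r$. The private variable $Y$ is uniform on $\{0,1\}$, and $S=2Y-1$. The public variable $X$ lies in $B(\Delta)$ for a known $\Delta$.

A privatiser $G$ is a randomised map from $(X,Y)$ to an output $Z\in\mathbb R^d$. An adversary is a measurable function $a:\mathbb R^d\to[-1,1]$. Distortion and advantage are
$$D(G)=\mathbb E\|Z-X\|,\qquad \operatorname{Adv}(a,G)=\mathbb E[S\,a(Z)].$$

## 2.2. Distortion and the 1-Wasserstein distance

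Let $W=\min\mathbb E\|X_0-X_1\|$, where the minimum is over couplings in which $X_y$ is distributed as $X\mid Y=y$.

The least distortion at which $Z$ is independent of $Y$ is $W/2$. Indeed, if both classes are moved to one distribution, the two transport costs sum to at least $W$. Moving class 1 optimally onto class 0 attains this.

## 2.3. Auditors and approximation factors

An *auditor* is any procedure that receives a privatiser and returns an adversary, for example by training a neural network. We assume nothing about it, and we do not count its internal cost.

For lower bounds we ask very little of training. A training algorithm *has factor $\kappa$* if, given the data and a single adversary $a$, it returns with probability at least $2/3$ a privatiser with
$$\operatorname{Adv}(a,G)\le\tfrac12,\qquad D(G)\le\kappa W+1.$$
If $a$ takes values $\pm1$, such a privatiser makes it err with probability at least $1/4$. By Markov's inequality, over both the training and a fresh record,
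$$\mathbb P\big(a(Z)\ne S\ \text{ and }\ \|Z-X\|\le 8(\kappa W+1)\big)\ge\tfrac23\cdot\tfrac18=\tfrac1{12}.\tag{2.1}$$

In the *circuit model*, the algorithm receives a circuit that samples the data, with $X\in[-d,d]^d$. It also receives a circuit for the adversary, which reads its argument rounded down to a dyadic grid. It must output a randomised circuit for the privatiser.

# 3. Privatisers that select from noise

## 3.1. Overlapping noise

Call a random vector $N$ an *$(R,\omega)$-noise* if $\|N\|\le R$ and
$$1-\operatorname{TV}(N,N+v)\ge\omega\qquad\text{for all }\|v\|\le1.$$
The left-hand side is the *overlap* of the two laws. Let $\rho(\omega)$ be the infimum of those $R$ for which an $(R,\omega)$-noise exists.

The uniform distribution on $B(R)$ has overlap at least $(1-\frac1{2R})^d$ for $R\geq1$. Hence $\rho(1/2)\le d$ and $\rho(2^{-d})\le1$ for every norm.

**Lemma 3.1.** *Let $1\le p<\infty$, $\alpha=\max(1/p,1/2)$ and $1\le t\le d$. For the $\ell_p$ norm there is an efficiently samplable $\big(C_p(d/t)^\alpha,\ e^{-t}/4\big)$-noise, where $C_p$ depends only on $p$.*

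*Proof.* Let $N$ have independent coordinates with density proportional to $e^{-|u|^p}$. By symmetry, $\operatorname{KL}(N\,\|\,N+v)=\sum_i\psi(v_i)$, where
$$\psi(b)=\mathbb E\big[\tfrac12|N_1+b|^p+\tfrac12|N_1-b|^p-|N_1|^p\big].$$
For $p\le2$ we have $\psi(b)\le|b|^p$, because
$$\tfrac12|u+b|^p+\tfrac12|u-b|^p\le(u^2+b^2)^{p/2}\le|u|^p+|b|^p.$$
For $p\ge2$, Taylor's theorem gives $\psi(b)\le C_p'(b^2+|b|^p)$, and also $\|v\|_2\le d^{1/2-1/p}\|v\|_p$. In both cases the divergence is at most $t$ whenever
$$\|v\|_p\le r:=c_p\,d^{1/p}(t/d)^\alpha,$$
for a small enough $c_p>0$. The Bretagnolle–Huber inequality $1-\operatorname{TV}\ge\frac12e^{-\operatorname{KL}}$ [15, Lemma 2.6] then gives overlap at least $e^{-t}/2$.

Since $\mathbb E\exp(\|N\|_p^p/2)=2^{d/p}$, we have $\mathbb P(\|N\|_p^p>8d)\le2^de^{-4d}\le e^{-t}/8$. Conditioning on the complementary event leaves overlap at least $e^{-t}/4$. Divide the conditioned vector by $r$. ∎

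## 3.2. The privatiser and its training

Our privatiser draws many noisy versions of a record, at many scales, and lets a learned critic choose among them. Two nearby records probably have a candidate in common, even if the overlap is small. This limits how well any critic can separate the classes.

Given an $(R,\omega)$-noise, $\varepsilon,\delta\in(0,1/2]$ and $\eta>0$, set
$$\sigma_j=\frac{2^j\eta}{20R},\qquad T=\Big\lceil\frac{\ln(8/\varepsilon)}{\omega}\Big\rceil,\qquad M=1+(J+1)T,\qquad\lambda=\frac{20\ln M}{\eta},$$
where $J\ge0$ is the least integer with $\sigma_J\ge2\Delta$.

The *candidate list* of $x$ has $M$ entries: $x$ itself, and $x+\sigma_jN_{j,i}$ for $0\le j\le J$ and $1\le i\le T$, with independent copies $N_{j,i}$ of the noise. For a bounded critic $h:\mathbb R^d\to\mathbb R$, the privatiser $G_h$ draws the list of $X$ and outputs the entry $z$ with probability proportional to
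$$\exp\big(-S\,h(z)-\lambda\|z-X\|\big).$$

Training starts with $h=0$ and an empty collection $\mathcal C$. Round $i=1,2,\dots$ has three steps.

1. Run the auditor on $G_h$. Add its adversary $a$, and also $-a$, to $\mathcal C$.
2. Estimate the advantage against $G_h$ of every member of $\mathcal C$, using $\lceil32\varepsilon^{-2}\ln(4i^3/\delta)\rceil$ fresh samples.
3. If all estimates are at most $3\varepsilon/4$, return $G_h$. Otherwise pick an $a\in\mathcal C$ with a larger estimate and replace $h$ by $h+\frac\varepsilon2a$.

## 3.3. Intermezzo: obfuscation

A quantity is *negligible* if it decays faster than every inverse polynomial. Two sequences of distributions are *indistinguishable* if every family of polynomial-size circuits has negligible advantage in telling them apart.

An *indistinguishability obfuscator* [16] is a randomised polynomial-time algorithm that turns a circuit into an equivalent one. The obfuscations of any two equivalent circuits of the same polynomial size must be indistinguishable. Such obfuscators follow from well-studied assumptions [17].

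An efficiently computable function $f$ on $n$-bit strings is *one-way* if polynomial-size circuits invert it on a uniform input only with negligible probability. It is *exponentially hard* if, for some $\gamma>0$ and all large $n$, circuits of size $2^{\gamma n}$ invert it with probability at most $2^{-\gamma n}$.

## 3.4. Main results

**Theorem 1.** *Fix a norm and an $(R,\omega)$-noise. For every data distribution on $B(\Delta)$ and every auditor, the following holds with probability at least $1-\delta$. Training stops after at most*
$$32\,\varepsilon^{-2}\,(1+20RW/\eta)\ln M$$
*updates, and the returned privatiser $G$ satisfies*
$$D(G)\le20RW+\eta.$$
*Moreover, $|\operatorname{Adv}(a,G)|\le\varepsilon$ for every adversary $a$ that the auditor returned, including the one returned for $G$ itself.*

In particular, if the auditor always comes within $\varepsilon$ of the best adversary in some class, then no member of that class has advantage above $2\varepsilon$.

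The next theorem shows that the radius of the noise is the right parameter.

**Theorem 2.** *Fix a norm, $\omega\in(0,1/2]$, an integer $1\le q\le1/\omega$, and $0<R<\rho(\omega)-4$. There is a random pair, consisting of a data distribution and a $\pm1$-valued adversary $a$, with $W\le2$ and $\Delta$ polynomial in $d/\omega$, for which the following holds. Every algorithm that uses at most $q$ samples and $q$ evaluations of $a$ to turn a fresh record $(X,Y)$ into $Z$ satisfies*
$$\mathbb P\big(a(Z)\ne S\ \text{ and }\ \|Z-X\|\le R\big)\le(q+3)\omega,$$
*regardless of its running time.*

By (2.1), any such method with $(q+3)\omega<1/12$ has factor at least $(\rho(\omega)-12)/16$. For the same range of $W$ and $\Delta$, Theorem 1 reaches the factor $21\rho(\omega)$ with $q=\omega^{-1}\operatorname{poly}(d,\ln(1/\omega))$.

Real training can look inside the adversary, for instance by differentiating it. In the worst case this does not help. Write $d_H$ for the Hamming distance.

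**Theorem 3.** *Let $w=w(d)$ be a sequence of integers. Assume that an indistinguishability obfuscator exists, and that one of the following holds:*

*(a) injective one-way functions exist, and $w\ge d^{\gamma}$ for some $\gamma>0$;*

*(b) exponentially hard injective one-way functions exist, and $w/\ln d\to\infty$.*

*Then there are an absolute constant $c>0$ and, for all large $d$, a random pair of polynomial-size circuits: a sampler of $(X,Y)\in\{0,1\}^d\times\{0,1\}$ and an adversary $a:\{0,1\}^d\to\{\pm1\}$. They have the following properties.*

1. *The two classes can be coupled to differ in at most $w$ coordinates. Some polynomial-size privatiser makes $Z$ independent of $Y$ by changing at most $w$ coordinates.*
2. *For every family of polynomial-size circuits that receives the sampler, the adversary and a fresh record $(X,Y)$, and outputs $Z\in\{0,1\}^d$, the probability*
$$\mathbb P\big(a(Z)\ne S\ \text{ and }\ d_H(Z,X)\le cd\big)$$
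*is negligible.*

**Corollary 4.** *Fix $1\le p<\infty$, let $\alpha=\max(1/p,1/2)$, and consider $\ell_p$ distortion in the circuit model, for large $d$.*

1. *For every constant $c'>0$, some polynomial-time training algorithm has factor $c'(d/\ln d)^\alpha$.*
2. *If indistinguishability obfuscation and exponentially hard injective one-way functions exist, none has factor $o\big((d/\ln d)^\alpha\big)$.*
3. *If indistinguishability obfuscation and injective one-way functions exist, none has factor $d^{\alpha-\gamma}$ for a constant $\gamma>0$.*

In Theorem 3 a good small privatiser exists but cannot be found. If one coordinate may be a long integer, there need not be one at all.

**Proposition 5.** *Under the assumptions of Theorem 3, there are a data distribution on $\mathbb Z^d\times\{0,1\}$ and an adversary $a$, both given by polynomial-size circuits, such that the following holds for $1\le p\le2$. In the $\ell_p$ norm $W\le w^{1/p}$, but every polynomial-size privatiser with distortion $o(d^{1/p})$ has $\operatorname{Adv}(a,G)\to1$ and $I(Y;Z)\to\ln2$.*

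# 4. Discussion

## 4.1. Theory versus practice

The hard distributions are artificial, and the polynomials in our constructions are large. Training may do much better on natural images. Our results show that a proof of this must use some property of the data or the adversary beyond efficient computability and a small Wasserstein distance.

For a given adversary, the obstacle is computation and not a lack of data. With uniform noise on $B(1)$, Theorem 1 gives the factor 20 from polynomially many samples when $\Delta/\eta$ is polynomial. The candidate lists are then exponentially long.

## 4.2. Smooth data

The continuity results of [1] assume Lipschitz densities. Smoothness does not remove our lower bound. Add Gaussian noise of a small constant variance per pixel to the images of Theorem 3, and let the adversary round its input. This does not increase $W$. A privatiser that fooled the adversary on the noisy images at Euclidean distortion $o(\sqrt d)$ could be composed with the noise, contradicting Theorem 3.

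## 4.3. Optimality of the adversary

Theorem 1 protects against what the auditor can find. It does not bound mutual information, so the concern in [1] about weak adversaries remains. The lower bounds do apply to mutual information, since a privatiser that leaks little must in particular fool our one efficient adversary. We have not treated private variables with more than two values.

# A. Proof of convergence

We prove Theorem 1 using the potential
$$\Phi(h)=\mathbb E\ln\sum_{z}\exp\big(-S\,h(z)-\lambda\|z-X\|\big),$$
where the sum runs over the candidate list of $X$. Clearly $\Phi(0)\le\ln M$. Put $K=R(\sigma_0+2W)$.

**Lemma A.1.** *For every bounded $h$, $\ \Phi(h)\ge-\lambda K-\frac\varepsilon8\|h\|_\infty$.*

*Proof.* Fix $x_0,x_1\in B(\Delta)$, and let $j$ be the least index with $\sigma_j\ge\|x_0-x_1\|$. Then $\sigma_j\le\sigma_0+2\|x_0-x_1\|$.

The laws of $x_0+\sigma_jN$ and $x_1+\sigma_jN$ have overlap at least $\omega$. Couple the $T$ pairs of candidates at this scale maximally and independently. Except with probability $(1-\omega)^T\le\varepsilon/8$, the two lists then share a point $z$, which is within $R\sigma_j$ of both records.

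Let $F_y$ be the logarithm in the definition of $\Phi$ for the record $(x_y,y)$. If there is a shared point, keep only its term in each sum. The two values of $S$ are opposite, so the critic cancels:
$$F_0+F_1\ge h(z)-h(z)-2\lambda R\sigma_j=-2\lambda R\sigma_j.$$
Otherwise keep the terms of $x_0$ and $x_1$ themselves, which gives $F_0+F_1\ge-2\|h\|_\infty$. Hence
$$\tfrac12(\mathbb EF_0+\mathbb EF_1)\ge-\lambda R\big(\sigma_0+2\|x_0-x_1\|\big)-\tfrac\varepsilon8\|h\|_\infty.$$
The left-hand side does not depend on how the lists were coupled. Integrate over an optimal coupling of the two classes. ∎

**Lemma A.2.** *For every adversary $a$ and $\gamma>0$,*
$$\Phi(h+\gamma a)\le\Phi(h)-\gamma\operatorname{Adv}(a,G_h)+\gamma^2/2.$$

*Proof.* If $Z$ is the output of $G_h$, then
$$\Phi(h+\gamma a)-\Phi(h)=\mathbb E\ln\mathbb E\big[e^{-\gamma Sa(Z)}\mid X,Y,\text{list}\big].$$
Apply Hoeffding's lemma to $Sa(Z)\in[-1,1]$. ∎

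*Proof of Theorem 1.* By Hoeffding's inequality, all estimates in round $i$ are accurate to within $\varepsilon/4$, except with probability $\delta/(2i^2)$. With probability at least $1-\delta$ they are accurate in all rounds, which we now assume.

Each update then uses an adversary with advantage at least $\varepsilon/2$. By Lemma A.2, it lowers $\Phi$ by at least $\varepsilon^2/8$. After $n$ updates $\|h\|_\infty\le n\varepsilon/2$, so Lemma A.1 gives
$$-\lambda K-\frac{n\varepsilon^2}{16}\le\Phi(h)\le\ln M-\frac{n\varepsilon^2}{8}.\tag{A.1}$$
Therefore $n\varepsilon^2\le16\Gamma$, where
$$\Gamma=\ln M+\lambda K=(2+40RW/\eta)\ln M.$$
This is the claimed bound on the number of updates.

When training stops, every $a\in\mathcal C$ has $|\operatorname{Adv}(a,G_h)|\le\varepsilon$, because $\mathcal C$ is closed under negation. As $h$ is $\varepsilon/2$ times a sum of $n$ members of $\mathcal C$, it follows that $|\mathbb E[Sh(Z)]|\le n\varepsilon^2/2$.

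Let $H\le\ln M$ be the average entropy of the choice from the list. Taking logarithms of the selection probabilities and averaging gives
$$\Phi(h)=H-\mathbb E[Sh(Z)]-\lambda D(G_h).$$
Together with (A.1), this yields
$$\lambda D(G_h)\le\ln M+\frac{n\varepsilon^2}{2}+\lambda K+\frac{n\varepsilon^2}{16}\le10\Gamma.$$
Finally, $10\Gamma/\lambda=\eta+20RW$. ∎

# B. Proof of black-box optimality

Choose $s>0$ so small that the cell $[0,s)^d$ has diameter at most 1. Let $\Lambda=s\mathbb Z^d$, and write $\lfloor z\rfloor$ for rounding down to $\Lambda$. Put $\Lambda_r=\Lambda\cap B(r)$. We use the parameters of Theorem 2.

**Lemma B.1.** *For every probability vector $\varphi$ on $\Lambda_{R+3}$, some $v\in\Lambda_2$ satisfies $\sum_u\min\{\varphi(u),\varphi(u-v)\}<\omega$.*

*Proof.* Suppose not. Let $N$ be the sum of a sample from $\varphi$ and an independent uniform point $\theta$ of the cell. For $\|v\|\le1$, the overlap of $N$ and $N+v$ is
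$$\mathbb E_\theta\sum_u\min\{\varphi(u),\varphi(u+\lfloor\theta-v\rfloor)\}.$$
The vector $-\lfloor\theta-v\rfloor$ differs from $v$ by a difference of two points of the cell, so it lies in $\Lambda_2$. Thus $N$ is an $(R+4,\omega)$-noise, contradicting $R+4<\rho(\omega)$. ∎

**Lemma B.2.** *There is a random pair $(v,\chi)$, with $v\in\Lambda_2$ and $\chi:\Lambda_{R+5}\to\{0,1\}$, such that*
$$\mathbb P\big(\chi(u+yv)\ne y\big)\le\omega\qquad\text{for all }y\in\{0,1\},\ u\in\Lambda_{R+3}.$$

*Proof.* Consider the finite game in which one player picks $(y,u)$, the other picks $(v,\chi)$, and the first wins if $\chi(u+yv)\ne y$. Suppose the first player picks $(y,u)$ with probability $\varphi_y(u)$. For a given $v$, the best $\chi$ holds the winning probability to
$$\sum_z\min\{\varphi_0(z),\varphi_1(z-v)\}.$$
By Lemma B.1 applied to $\varphi_0+\varphi_1$, this is below $\omega$ for some $v$. The minimax theorem gives the claim. ∎

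*Proof of Theorem 2.* Let $L=4d/\omega$ and $I=\lceil q/\omega\rceil$. Choose centres $c_1,\dots,c_I\in\Lambda$ at mutual distances above $2(L+R+3)$. Since $R<\rho(\omega)\le d$, they fit in a ball of radius polynomial in $d/\omega$.

Independently for each $i$, draw $(v^i,\chi^i)$ from Lemma B.2, draw $x_0^i$ uniformly from $c_i+\Lambda_L$, and put $x_1^i=x_0^i+v^i$. A record is $X=x_Y^i$ for a uniform index $i$, so $W\le2$. The adversary outputs $+1$ at $z$ exactly when, for some $i$,
$$\|\lfloor z\rfloor-x_1^i\|\le R+1\quad\text{and}\quad\chi^i(\lfloor z\rfloor-x_0^i)=1.\tag{B.1}$$

Condition on $Y$ and on the index $i$ of the fresh record, and write $(v,\chi)=(v^i,\chi^i)$. A training sample has index $i$ with probability at most $q/I\le\omega$. Comparing volumes gives
$$\frac{|\Lambda_{L-2}|}{|\Lambda_L|}\ge\Big(\frac{L-3}{L+1}\Big)^d\ge1-\omega.$$
Both $\Lambda_L$ and $\Lambda_L+v$ contain $\Lambda_{L-2}$. We can therefore couple $X$ with a point $X'$, uniform on $c_i+\Lambda_L$, such that $\mathbb P(X\ne X')\le\omega$. We take $X'$ independent of $(v,\chi)$, of the choices for all other indices, and of the indices and labels of the training samples.

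Consider an ideal run of the algorithm, with the same coins, on the record $(X',Y)$. Training samples of index $i$ are replaced by a dummy value. Condition (B.1) for the index $i$ is replaced by
$$Y=1\quad\text{and}\quad\|\lfloor z\rfloor-X'\|\le R+1.$$
This run is independent of $(v,\chi)$.

Call a point $z$ *bad* if $u=\lfloor z\rfloor-X'$ lies in $\Lambda_{R+3}$ and $\chi(u+Yv)\ne Y$. By Lemma B.2, the probability that a query or the output of the ideal run is bad is at most $(q+1)\omega$.

If $X=X'$, the real and ideal adversaries agree at every point that is not bad. So, except with probability $(q+3)\omega$, the two runs coincide and the two adversaries agree at the output $Z$. If moreover $\|Z-X\|\le R$, no other index satisfies (B.1), and the ideal adversary outputs $S$. ∎

# C. Proof of hardness with access to the code

The two versions of a record will differ on a small set of pixels determined by a short key. We write the adversary in two equivalent ways, each using only one version of the record and a one-way image of the key. Obfuscation hides which way was used.

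Throughout, $d$ is large, $d'=\lceil d/2\rceil$ and $b=\lceil\log_2d\rceil$.

## C.1. A code that survives splitting

**Lemma C.1.** *Let $1\le m\le d^{1/20}$ be an integer and $n=mb$. There are maps $V$, from keys $k\in\{0,1\}^n$ to subsets of $[d']$, and $\operatorname{List}$, from subsets of $[d']$ to sets of at most $d^2$ keys, with the following properties. Both have circuits of size polynomial in $d$, and $|V(k)|\le800m^5b$. Whenever $|E|,|E'|\le d'/3$,*
$$V(k)\subseteq E\cup E'\quad\Longrightarrow\quad k\in\operatorname{List}(E)\cup\operatorname{List}(E').\tag{C.1}$$

*Proof.* **Construction.** Put $n_0=n$. While $n_j>40b$, let $\tau_j=\lceil n_j/4\rceil$ and $n_{j+1}=\lceil n_j/2\rceil+\tau_j$. Then $n_{j+1}\le\frac45n_j$ and $n_{j+1}\le3\tau_j$. The last index $H$ satisfies $(5/4)^H\le m$, so $3^H\le m^5$ and $8^H\le m^{10}$. Strings of length $n_j$ are said to have level $j$.

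For $j<H$, choose $g_j:\{0,1\}^{n_j}\to\{0,1\}^{\tau_j}$ with uniform, $d^2$-wise independent values. A truncated random polynomial of degree below $d^2$ over $\mathbb F_{2^{n_j}}$ will do. Split a string $k$ of level $j$ into halves $k',k''$, after padding with a zero if necessary. Its three *children* are
$$(k',g_j(k)),\qquad(k'',g_j(k)),\qquad(k'\oplus k'',g_j(k)).$$
Any two children, together with their places in this triple, determine $k$.

To each of the at most $2^{40b}$ strings of level $H$, assign $800b$ independent uniform positions in $[d']$, stored in a table. Let $V(k)$ be the set of positions of all descendants of $k$ at level $H$. For a key, $|V(k)|\le3^H\cdot800b\le800m^5b$.

Let $\mathcal L_H(E)$ consist of the strings of level $H$ with at least half of their positions in $E$. For $j<H$, let $\mathcal L_j(E)$ consist of the strings with at least two children in $\mathcal L_{j+1}(E)$. Both counts are with multiplicity.

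**Splitting.** If $k$ has level $j$ and $V(k)\subseteq E\cup E'$, then $k\in\mathcal L_j(E)\cup\mathcal L_j(E')$. At level $H$ this holds because one of the two sets contains half of the positions. For $j<H$ it follows by induction, because two of the three children fall in the same list.

**Sizes of the lists.** Let $|E|\le d'/3$. By Hoeffding's inequality, each string of level $H$ lies in $\mathcal L_H(E)$ with probability at most $e^{-800b/18}\le2^{-41b}$, independently of the others. The probability that some such $E$ has $|\mathcal L_H(E)|\ge d$ is therefore at most
$$2^{d'}\big(2^{40b}2^{-41b}\big)^d\le2^{-d}.$$

Next fix $j<H$, and put $L=8^{H-j-1}d$ and $\tau=\tau_j>10b$. Then $8L\le d^{3/2}$ and $3L^2\le2^{\tau/2}$. There are at most $2^{3\tau L}$ nonempty sets $A$ of at most $L$ strings of level $j+1$.

A string $k$ with two children in $A$ arises from one of at most $3L^2$ choices of two places and two elements of $A$. Each choice determines $k$ and prescribes the value $g_j(k)$. So the probability that, for some $A$, there are $8L$ distinct strings with two children in $A$ is at most
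$$2^{3\tau L}(3L^2)^{8L}2^{-8\tau L}\le2^{-\tau L}\le2^{-d}.$$

Fix a choice of the table and the $g_j$ that avoids all these events. By induction, $|\mathcal L_j(E)|\le8^{H-j}d\le d^2$ whenever $|E|\le d'/3$.

**Decoding.** Compute $\mathcal L_H(E)$ from the table, and each $\mathcal L_j(E)$ by trying all pairs from $\mathcal L_{j+1}(E)$. Return the empty set if some list has more than $d^2$ elements, and $\mathcal L_0(E)$ otherwise. This defines $\operatorname{List}(E)$ in polynomial size, and (C.1) holds. ∎

## C.2. Two ways to write the adversary

Take
$$m=\Big\lfloor\min\Big\{\big(w/(800b)\big)^{1/5},\ d^{1/20}\Big\}\Big\rfloor,\qquad n=mb.$$
Then $|V(k)|\le\min\{w,d'/12\}$ for large $d$. Let $f$ be the injective one-way function on $n$ bits. In case (a) of Theorem 3, $n$ is at least a fixed power of $d$. In case (b), $n/\ln d\to\infty$. In both cases, circuits of size polynomial in $d$ invert $f$ only with probability negligible in $d$.

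For $x_0\in\{0,1\}^{d'}$ and a key $k$, obtain $x_1$ by flipping the coordinates of $x_0$ in $V(k)$. For $z\in\{0,1\}^{d'}$, let $E_y$ be the set of coordinates where $z$ differs from $x_y$. Define
$$\operatorname{Test}_{x_0,k}(z)=\begin{cases}1&\text{if }|E_1|\le d'/4\text{ and }k\notin\operatorname{List}(E_1),\\0&\text{otherwise.}\end{cases}$$

**Lemma C.2.** *Let $y\in\{0,1\}$.*

1. *If $|E_y|\le d'/4$ and $\operatorname{Test}_{x_0,k}(z)\ne y$, then $k\in\operatorname{List}(E_y)$.*
2. *A circuit equivalent to $\operatorname{Test}_{x_0,k}$ can be constructed efficiently from $y$, $x_y$ and $f(k)$.*

*Proof.* Suppose that the test outputs 1. The symmetric difference of $E_0$ and $E_1$ is $V(k)$, so both sets have size at most $d'/3$ and together they cover $V(k)$. By (C.1),
$$\operatorname{Test}_{x_0,k}(z)=1\quad\Longrightarrow\quad k\in\operatorname{List}(E_0).\tag{C.2}$$
This proves the first claim for $y=0$. For $y=1$ it is the definition of the test.

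Since $f$ is injective, a circuit containing $f(k)$ can recognise $k$ in a list. For $y=1$ this suffices to evaluate the test. For $y=0$, the circuit searches $\operatorname{List}(E_0)$ for $k$. If it finds $k$, it computes $x_1$ and runs the test. Otherwise it outputs 0, which is correct by (C.2). ∎

## C.3. The hard data

Let $\ell=\lceil\sqrt d\,\rceil$. We use three standard tools. The first two follow from one-way functions (see [13, 18]).

- A pseudorandom generator $\operatorname{PRG}:\{0,1\}^\ell\to\{0,1\}^{2\ell}$, whose output on a uniform seed is indistinguishable from uniform.
- A puncturable pseudorandom function $F_K:\{0,1\}^{2\ell}\to\{0,1\}^{d'+n}$. For each point $i$, one can compute a key $K\{i\}$ that evaluates $F_K$ everywhere except at $i$. Given $K\{i\}$, the value $F_K(i)$ is indistinguishable from uniform.
- A code $\operatorname{Enc}:\{0,1\}^{2\ell}\to\{0,1\}^{d-d'}$ with efficient encoding and efficient correction of $cd$ errors, for an absolute constant $0<c\le1/8$ [19].

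*Proof of Theorem 3.* Draw a key $K$. Each identifier $i\in\{0,1\}^{2\ell}$ determines $(x_0,k)=F_K(i)$, and hence $x_1$.

The sampler maps a uniform seed $r$ and a uniform bit $Y$ to the record $X=(\operatorname{Enc}(i),x_Y)$, where $i=\operatorname{PRG}(r)$. The adversary splits its input as $(z',z)$, decodes $i$ from $z'$, and outputs $2\operatorname{Test}_{x_0,k}(z)-1$. We publish obfuscations of both circuits, after padding them to the largest size that occurs below.

Using the same seed for both classes couples them within Hamming distance $w$. A privatiser containing $K$ can decode $i$ and output $(\operatorname{Enc}(i),x_0)$, which is independent of $Y$. This proves the first property.

For the second, let $\mathcal B$ be a family of polynomial-size circuits. Let $i^*,x_0,k$ belong to the fresh record. Say that $\mathcal B$ *wins* if the second part $z$ of its output satisfies $|E_Y|\le d'/4$ and $\operatorname{Test}_{x_0,k}(z)\ne Y$. The event in the theorem implies a win, because at distance at most $cd$ the identifier still decodes to $i^*$. We change the experiment in four steps. Each alters the probability of a win negligibly.

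1. Choose $i^*$ uniformly from $\{0,1\}^{2\ell}$. This uses the security of $\operatorname{PRG}$, as the fresh seed appears nowhere else. Now $i^*$ is outside the range of $\operatorname{PRG}$, except with probability $2^{-\ell}$.
2. Replace $K$ by $K\{i^*\}$ in both circuits, and give the adversary a separate branch that runs $\operatorname{Test}_{x_0,k}$ when the identifier is $i^*$. The sampler never evaluates $F_K$ at $i^*$, so neither function changes. The obfuscations are therefore indistinguishable.
3. Replace $(x_0,k)=F_K(i^*)$ by a uniform string. This uses pseudorandomness at the punctured point. Now $Y$, $x_Y$ and $k$ are independent and uniform.
4. Replace the separate branch by the equivalent circuit that Lemma C.2 builds from $Y$, $x_Y$ and $f(k)$. Again the obfuscations are indistinguishable.

In steps 2 and 4, all choices other than the coins of the obfuscator can be fixed as advice. The distinguisher can thus check whether $\mathcal B$ wins.

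In the last experiment, the entire input of $\mathcal B$ can be generated from $f(k)$ and independent randomness. By Lemma C.2, a win implies $k\in\operatorname{List}(E_Y)$. This list can be computed from $x_Y$ and the output of $\mathcal B$, and searching it inverts $f$. The probability of a win is therefore negligible. ∎

# D. Proofs of the consequences

*Proof of Corollary 4.* **Upper bound.** Apply Lemma 3.1 with $t=A\ln d$, where the constant $A$ is so large that $20C_pA^{-\alpha}\le c'$. Apply Theorem 1 with $\varepsilon=\delta=1/4$, $\eta=1/2$, and the auditor that always returns the given adversary. Then $M$ and the number of rounds are polynomial in $d$.

To work with finite precision, round the output to a refinement of the adversary's grid whose cells have diameter at most $1/4$. This preserves the advantage and adds at most $1/4$ to the distortion. The coordinates of the noisy candidates have polynomially bounded densities. Polynomially many bits therefore suffice to simulate each rounded run of the privatiser up to an exponentially small error in total variation. The slack in $\varepsilon$, $\delta$ and $\eta$ absorbs this error.

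**Lower bounds.** Suppose that a polynomial-time algorithm has factor $\kappa$ as in part 2 or 3. We may assume $\kappa\ge1$, and $\gamma<\alpha$ in part 3. For part 2 take $w=\lceil(d\ln d/\kappa^{1/\alpha})^{1/2}\rceil$, and for part 3 take $w=\lceil d^{\gamma/2}\rceil$. Theorem 3 applies in both cases, and
$$\kappa w^\alpha=o(d^\alpha).$$

Extend the adversary of Theorem 3 to $\mathbb R^d$ by thresholding each coordinate at $1/2$. The thresholded version of $Z$ differs from $X$ in at most $2^p\|Z-X\|_p^p$ coordinates.

Let $p\le2$. Then $W\le w^{1/p}$, so $8(\kappa W+1)=o(d^{1/p})$. By (2.1), training and then running the privatiser fools the adversary at Hamming distance $o(d)$ with probability at least $1/12$. This contradicts Theorem 3.

Let $p>2$, and let $d$ be a power of 4. Let $Q$ be the orthogonal Hadamard matrix with its columns multiplied by independent random signs. Give the algorithm the data $QX$ and the adversary $a\circ Q^{-1}$, which reads its input on a grid of spacing $1/d$.

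If $v$ has at most $w$ nonzero entries, all equal to $\pm1$, then Khintchine's inequality gives $\mathbb E\|Qv\|_p\le\sqrt{pw}\,d^{1/p-1/2}$. With probability at least $1/2$, the new data therefore have $W\le2\sqrt{pw}\,d^{1/p-1/2}$. By (2.1), with probability at least $1/24$ the adversary is fooled while
$$\|Q^{-1}Z-X\|_2\le d^{1/2-1/p}\,\|Z-QX\|_p\le16\kappa\sqrt{pw}+8d^{1/2-1/p}=o(\sqrt d).$$
Rounding to the grid adds at most 1 to this distance. After thresholding, this again contradicts Theorem 3. ∎

*Proof of Proposition 5.* For each record, draw $(x_0,k)$ uniformly. Let $\Pi$ be an obfuscation of the padded circuit $\operatorname{Test}_{x_0,k}$, encoded as an integer. Put
$$X=(d\,\Pi,\ x_Y,\ 0,\dots,0).$$
Sharing $\Pi$, $x_0$ and $k$ between the classes shows that $W\le w^{1/p}$.

The adversary rounds the first coordinate to the nearest multiple of $d$ and reads off a circuit. It runs that circuit on the next $d'$ coordinates, thresholded at $1/2$, and reports the result as its guess of $Y$.

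If $\|Z-X\|_p^p\le d/32$, the adversary recovers $\Pi$, and $|E_Y|\le d/8\le d'/4$. By Lemma C.2, a wrong guess then implies $k\in\operatorname{List}(E_Y)$.

As in step 4 above, we may replace $\Pi$ by an obfuscation of the equivalent circuit built from $Y$, $x_Y$ and $f(k)$. The record can then be generated from $f(k)$ and independent randomness. Hence, for any polynomial-size privatiser, the event $k\in\operatorname{List}(E_Y)$ has negligible probability. By Markov's inequality,
$$\mathbb P(a(Z)\ne S)\le\frac{D(G)}{(d/32)^{1/p}}+o(1)=o(1).$$
So $\operatorname{Adv}(a,G)\to1$, and Fano's inequality gives $I(Y;Z)\to\ln2$. ∎

# References

[1] K. Mulder. *Wasserstein Generative Adversarial Privacy Networks.* Master's thesis, University of Twente, 2019.

[2] C. Huang, P. Kairouz, X. Chen, L. Sankar, R. Rajagopal. Generative adversarial privacy. arXiv:1807.05306. See also arXiv:1710.09549.

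[3] M. Diaz, P. Kairouz, J. Liao, L. Sankar. Theoretical guarantees for model auditing with finite adversaries. arXiv:1911.03405.

[4] P. Gordaliza, E. del Barrio, F. Gamboa, J.-M. Loubes. Obtaining fairness using optimal transport theory. ICML, 2019.

[5] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513.

[6] S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502.

[7] Y. Polyanskiy, Y. Wu. Dissipation of information in channels with input constraints. arXiv:1405.3629.

[8] S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. arXiv:1905.11564.

[9] B. Ghazi, R. Ilango, P. Kamath, R. Kumar, P. Manurangsi. Towards separating computational and statistical differential privacy. arXiv:2301.00104.

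[10] O. Goldreich, S. Goldwasser. On the limits of nonapproximability of lattice problems. *J. Comput. Syst. Sci.* 60, 2000.

[11] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[12] A. Genevay, M. Cuturi, G. Peyré, F. Bach. Stochastic optimization for large-scale optimal transport. NeurIPS, 2016.

[13] A. Sahai, B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. STOC, 2014.

[14] H. Q. Ngo, E. Porat, A. Rudra. Efficiently decodable error-correcting list disjunct matrices and applications. ICALP, 2011.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[16] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, K. Yang. On the (im)possibility of obfuscating programs. CRYPTO, 2001.

[17] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC, 2021.

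[18] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.

[19] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory* 18, 1972.
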